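# OPTIMAL SCALING OF MALA FOR LOG-GASES

Claude

*Autonomous unpublished manuscript*

We determine how the Metropolis-adjusted Langevin algorithm, started at equilibrium, should be tuned for a mean field model with a singular interaction: the circular log-gas of $N$ particles at inverse temperature $\beta\ge1$. When the mean spacing is one, the Fourier modes converge to a diffusion for a proposal variance of order $N^{-1/3}$ if $\beta>5$, $(N\log N)^{-1/3}$ if $\beta=5$, and $N^{-2/(\beta+1)}$ if $\beta<5$. For $\beta\ge5$ the speed of the diffusion is largest at acceptance rate $0.574$. For $\beta<5$, which includes the three classical random matrix ensembles, the log-acceptance ratio has a non-Gaussian limit and the optimal acceptance rate is at most $e^{-2/(\beta+1)}$. In this range, no choice of drift allows an isotropic Gaussian proposal with a variance of larger order to keep a positive acceptance rate.

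**1. Introduction.** Breyer, Piccioni and Scarlatti [4] studied regression models whose response is an average $N^{-1}\sum_i\mathbf H(x_i)$ over $N$ a priori independent weights, plus Gaussian noise. The posterior law of the weights is a mean field Gibbs measure. For one observation, a smooth bounded $H$ and noise of size $N^{-1/2}$, they recovered the rules found by Roberts and Rosenthal [14] for product targets. The variance of the Metropolis-adjusted Langevin algorithm (MALA) should be of order $N^{-1/3}$, and a fraction $0.574$ of the proposals should be accepted. In that regime the posterior stays within bounded relative entropy of a product measure. We ask whether the rules survive a strong interaction, and we find a sharp threshold.

Let the weights be uniform on the circle $\mathbb R/N\mathbb Z$. Let the components of $\mathbf H(x)$ be the real and imaginary parts of $\sqrt{\beta/k}\,e^{2\pi\mathrm ikx/N}$, $k\le n$. If the noise has size $N^{-1}$ and the observed response is zero, the posterior density is proportional to

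$$\exp\Big(-\frac\beta2\sum_{k\le n}\frac{|p_k(x)|^2}k\Big),\qquad p_k(x)=\sum_{j=1}^Ne^{2\pi\mathrm ikx_j/N}.\tag{1}$$

Letting $n\to\infty$ leads to the target of this paper,

$$\pi_N(x)\propto\prod_{i<j}d(x_i-x_j)^\beta,\qquad d(r)=\frac N\pi\Big|\sin\frac{\pi r}N\Big|.\tag{2}$$

This is the circular log-gas, or circular $\beta$-ensemble, with unit mean spacing. The values $\beta=1,2,4$ give the eigenvalues of the classical circular random matrices. We assume $\beta\ge1$ throughout.

Regard $\pi_N$ as a periodic function on $\mathbb R^N$ and put $b=\nabla\log\pi_N$. From the state $x$, the MALA proposes

$$Y=x+\sigma W+\frac{\sigma^2}2b(x),\tag{3}$$

where $W$ is a standard Gaussian vector. If $q(x,\cdot)$ is the density of $Y$ on $\mathbb R^N$, the proposal is accepted with probability

$$\alpha=1\wedge e^{G(x,Y)},\qquad G(x,y)=\log\frac{\pi_N(y)q(y,x)}{\pi_N(x)q(x,y)}.\tag{4}$$

The resulting chain $(X_j)$, taken modulo $N$, is reversible for $\pi_N$.

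To state the result we describe an isolated pair of particles. Its current and proposed separations, in units of $\sigma$, are denoted by $r>0$ and $r'\in\mathbb R$. Their intensity measure and log-acceptance ratio are

$$\nu(dr,dr')=r^\beta(4\pi)^{-1/2}e^{-(r'-r-\beta/r)^2/4}\,dr\,dr',\tag{5}$$

$$\gamma_0(r,r')=\beta\log\Big|\frac{r'}r\Big|-\frac\beta2(r'-r)\Big(\frac1r+\frac1{r'}\Big)+\frac{\beta^2}4\Big(\frac1{r^2}-\frac1{r'^2}\Big).\tag{6}$$

For $\beta<5$ set

$$\Psi(t)=\int\Big(\cosh\frac{\gamma_0}2-\cos t\gamma_0\Big)e^{\gamma_0/2}\,d\nu,\qquad A=\frac{(\pi\beta)^\beta\,\Gamma(1+\beta/2)^3}{\Gamma(1+\beta)\Gamma(1+3\beta/2)}.\tag{7}$$

THEOREM 1 (Scaling and weak convergence). *Let $\beta\ge1$. There is a sequence $\sigma_N$, depending only on $\beta$, with*

$$\sigma_N^2=(AN)^{-2/(\beta+1)}\ \ (\beta<5),\qquad\sigma_N^2\asymp(N\log N)^{-1/3}\ \ (\beta=5),\qquad\sigma_N^2\asymp N^{-1/3}\ \ (\beta>5),\tag{8}$$

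*such that the following holds for the MALA with $X_0\sim\pi_N$ and $\sigma=\ell\sigma_N$, where $\ell>0$ is fixed.*

(i) *The probability of acceptance converges to*

$$a(\ell)=\begin{cases}\displaystyle\frac1{2\pi}\int_{\mathbb R}\frac{e^{-\ell^{\beta+1}\Psi(t)}}{t^2+1/4}\,dt,&\beta<5,\\[2mm]2\Phi(-\ell^3/2),&\beta\ge5.\end{cases}\tag{9}$$

*The fraction of acceptances in the first $n_N$ steps converges in probability to $a(\ell)$ whenever $n_N\to\infty$.*

(ii) *Put $n(t)=\lfloor tN/(\pi^2\sigma_N^2)\rfloor$ and $v(\ell)=\ell^2a(\ell)$. For all $m$ and $T$, the process $(p_k(X_{n(t)}))_{k\le m}$ converges weakly in $D([0,T],\mathbb C^m)$ to $(Z_k(v(\ell)t))_{k\le m}$. Here the $Z_k$ are independent stationary solutions of*

$$dZ_k=-\beta kZ_k\,dt+\sqrt2\,k\,dB_k,\tag{10}$$

*and the real and imaginary parts of $B_k$ are independent standard Brownian motions.*

(iii) *The speed $v$ attains its maximum. At any maximizer, $a(\ell)\approx0.574$ if $\beta\ge5$, and $a(\ell)\le e^{-2/(\beta+1)}$ if $\beta<5$.*

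The number of iterations per unit of diffusion time is thus of order $N^2$, $N^{5/3}$ and $N^{7/5}$ for $\beta=1,2,4$, against $N^{4/3}$ for $\beta>5$. The optimal acceptance rate is below $0.368$ for $\beta=1$ and below $0.514$ for $\beta=2$, so the usual target is wrong in both cases.

The threshold has a simple origin. A pair at distance $r\gg\sigma$ contributes about $(\sigma/r)^6$ to the variance of $G$, and there are about $Nr^\beta dr$ such pairs when $r$ is small. The resulting integral converges at zero only if $\beta>5$. For $\beta<5$, a bounded number of near collisions decides the fate of the whole proposal. The acceptance probability then depends on the current state, and the diffusion limit requires an averaging argument.

One might blame the singular drift in (3) and try to truncate or tame it. Our second result shows that this cannot change the exponent.

THEOREM 2 (A bound for every drift). *Let $\beta\ge1$ and $\sigma>0$. Let $Y=U+\sigma W$ modulo $N$, where $U$ is any random vector and $W$ is a standard Gaussian vector independent of $U$. If $X'$ has law $\pi_N$ and is defined on the same probability space, then*

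$$\mathbb P(X'=Y)\le\frac{C(\beta)}{N\min(\sigma,1)^{\beta+1}}.\tag{11}$$

Taking for $X'$ the next state of a stationary chain, (11) bounds the acceptance rate of every accept–reject rule that preserves $\pi_N$, whether reversible or not, and whatever the drift. For $\beta<5$ the rate tends to zero as soon as $\sigma/\sigma_N\to\infty$. Moreover, for $\sigma\le1$ its product with $\sigma^2$ is at most $C\sigma_N^2$, the order that the MALA achieves. The theorem restricts the size of the noise. It is not a mixing time bound for algorithms whose drift moves the particles far.

The rules of [14] have been extended to changes of measure of product laws [2, 13]. Anomalous scalings are known for product targets. The closest result is that of Neal, Roberts and Yuen [12], who treat the random walk Metropolis algorithm with discontinuous densities. There too a few coordinates cause the rejections, and the acceptance probability has to be averaged. Vogrinc and Kendall [19] obtain anomalous exponents for the MALA with rough product densities. Their limits are Gaussian, and we borrow from them the use of the symmetry of $G$ to identify its mean. Chafaï and Ferré [5] study Metropolis methods for log-gases numerically, using the product exponents as a guide. We know of no earlier scaling theorem for these algorithms with a singular interaction. For Dyson's diffusion in continuous time, the limit (10) is due to Spohn [17]. The smallest gaps of (2) are known to be asymptotically Poisson for $\beta=2$ [1], for integer $\beta$ [8], and for all $\beta>0$ [16]. We need a conditional form of this fact, which is proved in Appendix A.

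As in [4, 14], the chain starts at equilibrium, and we say nothing about burn-in. We also do not treat external fields or higher dimensions. The law (2) can be sampled directly through matrix models [11]. Like the product targets of [14], it serves here as a model on which the algorithm can be analyzed.

**2. A limit theorem for the log-acceptance ratio.** From now on $x\sim\pi_N$, $\sigma=\ell\sigma_N$ and $G=G(x,Y)$. We write $\mathbb E_W$ for expectation given $x$, and $a_N(x)=\mathbb E_W\alpha$. Constants $c,C$ do not depend on $N$. For nonnegative $\phi$, invariant under simultaneous translation of its arguments by $N\mathbb Z^N$, definition (4) gives

$$\mathbb E\,\phi(x,Y)=\mathbb E\big[\phi(Y,x)e^G\big].\tag{12}$$

Let $s_1,\dots,s_N$ be the successive gaps, counted counterclockwise from particle 1. The $\sigma$-field $\mathcal F_S$, defined in Appendix A, records everything about $x$ except the lengths of the gaps shorter than $S\sigma$.

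PROPOSITION 3 (Limit law of $G$). *If $\beta\ge5$, then $G$ converges weakly to $\mathcal N(-\ell^6/2,\ell^6)$ and $a_N(x)\to a(\ell)$ in probability. If $1\le\beta<5$, then $G$ converges weakly to the infinitely divisible variable $G_\infty$ with*

$$\mathbb Ee^{zG_\infty}=\exp\Big\{\ell^{\beta+1}\int\big(e^{z\gamma_0}-1-z(e^{\gamma_0}-1)\big)\,d\nu\Big\},\qquad0\le\operatorname{Re}z\le1,\tag{13}$$

*and*

$$\lim_{S\to\infty}\limsup_{N\to\infty}\mathbb E\big|\mathbb E[a_N\mid\mathcal F_S]-a(\ell)\big|=0.\tag{14}$$

We first introduce some notation. Put $x_{ij}=x_i-x_j$, and define $Y_{ij}$, $W_{ij}$, $b_{ij}$ likewise. Let $d_{ij}=d(x_{ij})$ and $g=\log d$. Then

$$g'(r)=\frac\pi N\cot\frac{\pi r}N,\qquad g''=-d^{-2},\qquad|g^{(k)}|\le C_kd^{-k},\qquad b_i=\beta\sum_{j\ne i}g'(x_{ij}).$$

By the addition formula for the cotangent, the three-body terms in $|b|^2$ add up to a constant. This gives Sutherland's identity [18], $|b|^2=2\beta^2\sum_{i<j}d_{ij}^{-2}-\text{const}$. Since

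$$G(x,y)=\log\frac{\pi_N(y)}{\pi_N(x)}-\frac12\langle y-x,b(x)+b(y)\rangle+\frac{\sigma^2}8\big(|b(x)|^2-|b(y)|^2\big),$$

we obtain a sum over pairs, $G=\sum_{i<j}\gamma(x_{ij},Y_{ij})$, where

$$\gamma(r,r')=\beta\Big[g(r')-g(r)-\frac{r'-r}2\big(g'(r)+g'(r')\big)\Big]+\frac{\beta^2\sigma^2}4\big[g''(r')-g''(r)\big].\tag{15}$$

Fix a smooth $w:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $R\ge1$ put $w_R(r)=w(d(r)/(R\sigma))$ and $\tau_{ij}=(w_Rg''')(x_{ij})$. With $\kappa=\beta(\beta-2)/4$, define

$$\Gamma_R=\sum_{i<j}\big[(1-w_R(x_{ij}))\gamma(x_{ij},Y_{ij})-\kappa\sigma^4(w_R'g''')(x_{ij})\big],\tag{16}$$

$$T_3=\sigma^3\sum_{i<j}\tau_{ij}\Big[\kappa W_{ij}-\frac\beta{12}(W_{ij}^3-6W_{ij})\Big].\tag{17}$$

The two parts of $T_3$ lie in the first and third Wiener chaos. Their variances add up to $\sigma^6\mathcal V(x)$, where

$$\mathcal V=\Big(\kappa^2+\frac{\beta^2}{24}\Big)\sum_i\Big(\sum_{j\ne i}\tau_{ij}\Big)^2+\frac{\beta^2}4\sum_{i<j}\tau_{ij}^2.\tag{18}$$

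For $\beta\ge5$ let $\bar\sigma_N=N^{-1/6}$ if $\beta>5$ and $\bar\sigma_N=(N\log N)^{-1/6}$ if $\beta=5$. Put $\varepsilon_N=\bar\sigma_N(\log N)^{1/12}$ and always take $R\sigma=\varepsilon_N$. Then $\mathcal V$ does not depend on $\sigma$, and we define $\sigma_N=(\mathbb E\mathcal V)^{-1/6}$. Lemma 8 shows that $\sigma_N\asymp\bar\sigma_N$, so that $R\to\infty$.

In all cases, Lemma 10 in Appendix B gives a function $M_R$ such that

$$G=\Gamma_R+T_3+M_R(x)+\mathcal E_R,\tag{19}$$

with a remainder $\mathcal E_R$ that is negligible for large $R$.

PROOF OF PROPOSITION 3. Let first $\beta\ge5$. By Lemma 6(a), the probability of a gap shorter than $8\varepsilon_N$ tends to zero. Hence $\Gamma_R=0$ with probability tending to one. By Lemma 10(c), along subsequences $(M_R(x),G)$ converges to a pair $(M,G_\infty)$ such that $G_\infty$ has law $\mathcal N(M,\ell^6)$ given $M$.

Apply (12) to $\phi(x,y)=\phi_1(M_R(x))\phi_2(-G(x,y))$, with $\phi_1,\phi_2\ge0$ continuous and compactly supported. Since $G$ is antisymmetric and $M_R(Y)-M_R(x)\to0$ in probability,

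$$\mathbb E\,\phi_1(M)\phi_2(-G_\infty)=\mathbb E\,\phi_1(M)\phi_2(G_\infty)e^{G_\infty}.$$

Letting $\phi_2\uparrow1$ gives $\mathbb E[e^{G_\infty}\mid M]=1$, that is, $M=-\ell^6/2$. Thus the conditional law of $G$ given $x$ converges in probability to $\mathcal N(-\ell^6/2,\ell^6)$. The mean of $1\wedge e^u$ under this law is $2\Phi(-\ell^3/2)$.

Now let $\beta<5$ and $\lambda=\ell^{\beta+1}$. By Lemma 10(a) and (b), $G-\Gamma_R\to0$ in probability as $R\to\infty$, uniformly in $N$. Fix $R$ and $S>3R$. By Lemma 7, with probability tending to one the pairs contributing to $\Gamma_R$ are disjoint. Such a pair, with gap $\sigma r$, has proposed separation $\sigma(r+\beta/r+\xi+o(1))$. The variables $\xi$ of different pairs are independent $\mathcal N(0,2)$. Also $\gamma(\sigma r,\sigma r')\to\gamma_0(r,r')$ locally uniformly on $\{rr'\neq0\}$.

It follows from Lemma 7(a) that, as $N\to\infty$ and then $S\to\infty$, the conditional law of $\Gamma_R$ given $\mathcal F_S$ converges in probability to the law of $\Sigma_R$. Here $\Sigma_R$ is the sum of

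$$\gamma_R(r,r')=(1-w(r/R))\gamma_0(r,r')-\frac{2\kappa\,w'(r/R)}{Rr^3}$$

over a Poisson process of intensity $\lambda\nu$. In particular $G$ is tight, and any subsequential limit $G_\infty$ is the weak limit of $\Sigma_R$ as $R\to\infty$.

For $r\ge1$ and $|r'-r|\le r/2$, Taylor's formula gives $|\gamma_0|\le Cr^{-3}(1+|r'-r|^3)$. Therefore

$$\int1\wedge\gamma_0^2\,d\nu\le C+C\int_1^\infty r^{\beta-6}dr<\infty.$$

Moreover $\gamma_R\to\gamma_0$ pointwise, and $|\gamma_R|\le|\gamma_0|+Cr^{-4}\mathbf 1_{\{r\ge1\}}$. By dominated convergence in the Lévy–Khintchine formula, $\Sigma_R$ converges after centering. So $G_\infty$ is infinitely divisible, with no Gaussian part, and its Lévy measure is the image of $\lambda\nu$ under $\gamma_0$. Only an additive constant remains to be determined.

The measure $e^{\gamma_0/2}\nu$ is invariant under $(r,r')\mapsto(|r'|,r\operatorname{sgn}r')$, and this map reverses the sign of $\gamma_0$. In particular $\int_{\{\gamma_0>1\}}e^{\gamma_0}d\nu=\nu(\gamma_0<-1)<\infty$. The exponential moments in (13) are therefore finite and given by the Lévy–Khintchine formula [15, Theorem 25.17]. As in the first case, (12) yields $\mathbb Ee^{G_\infty}=1$. This fixes the constant and proves (13).

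By the same symmetry, (13) at $z=\frac12+\mathrm it$ equals $e^{-\lambda\Psi(t)}$. The identity

$$1\wedge e^u=\frac1{2\pi}\int_{\mathbb R}\frac{e^{(1/2+\mathrm it)u}}{t^2+1/4}\,dt$$

then gives $\mathbb E(1\wedge e^{G_\infty})=a(\ell)$. Finally, $1\wedge e^u$ is bounded and Lipschitz. So (14) follows from the conditional convergence of $\Gamma_R$ on letting $R\to\infty$. □

**3. Proof of Theorem 1.** Let $W_j$ be the Gaussian vector used at step $j$ and $I_j$ the indicator of acceptance at that step. Part (i) follows from Proposition 3 and the next lemma.

LEMMA 4. *If $n=n_N\to\infty$, then $n^{-1}\sum_{j<n}a_N(X_j)$ and $n^{-1}\sum_{j<n}I_j$ converge to $a(\ell)$ in probability.*

PROOF. The difference of the two averages is a martingale average with variance at most $1/n$, so we consider the first. For $\beta\ge5$ the claim follows from Proposition 3 and stationarity.

Let $\beta<5$, and let $\mathsf P$ be the transition operator. Put

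$$u=a_N-\mathbb Ea_N,\qquad f=n^{-2}\sum_{j,k<n}\mathsf P^{|j-k|}u.$$

The variance of the average is $\mathbb E[fu]$. We have $|f|\le1$ and, by telescoping, $|f-\mathsf Pf|\le4/n$. Hence

$$\mathbb E\big[\alpha\,(f(Y)-f(x))^2\big]=2\,\mathbb E[f(f-\mathsf Pf)]\le8/n.$$

Since $G$ is tight, $\alpha$ is bounded away from zero in probability. It follows that $e(x):=\mathbb E_W|f(Y)-f(x)|$ tends to zero in probability.

Fix $S$, and let $\tilde x$ be a conditionally independent copy of $x$ given $\mathcal F_S$. By the triangle inequality,

$$|f(x)-f(\tilde x)|\int q(x,y)\wedge q(\tilde x,y)\,dy\le e(x)+e(\tilde x).$$

By Lemma 7(c), the distance between the means of these two Gaussian laws, divided by $\sigma$, is tight. Their overlap is thus bounded away from zero in probability. Therefore $f(x)-f(\tilde x)\to0$ in probability, and so $f-\mathbb E[f\mid\mathcal F_S]\to0$ in $L^1$. Consequently

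$$|\mathbb E[fu]|\le\mathbb E\big|\mathbb E[u\mid\mathcal F_S]\big|+o(1),$$

and (14) concludes the proof. □

We turn to part (ii). Let $F$ be the real or imaginary part of $p_k$, with $k\le m$, and let $\tilde F$ be another function of this kind. Then $F(x)=\sum_if(x_i)$ with $|f^{(l)}|\le CN^{-l}$, and $\Delta F=-(2\pi k/N)^2F$. Put $Q=1+\sum_{l\le2m}|p_l|^2$. By [10], $\mathbb EQ\le C$.

For $z_i=e^{2\pi\mathrm ix_i/N}$ we have $g'(x_{ij})=\frac{\pi\mathrm i}N\frac{z_i+z_j}{z_i-z_j}$. Summing over pairs gives

$$\langle\nabla p_k,b\rangle=-\frac{2\pi^2\beta k}{N^2}\Big[(N-k)p_k+\sum_{l=1}^{k-1}p_lp_{k-l}\Big].$$

From this and the product formulas for sines and cosines,

$$\langle\nabla F,b\rangle=-\frac{2\pi^2\beta k}NF+O\Big(\frac Q{N^2}\Big),\qquad\langle\nabla F,\nabla\tilde F\rangle=\frac{2\pi^2k^2}N\mathbf 1_{\{F=\tilde F\}}+O\Big(\frac Q{N^2}\Big).\tag{20}$$

Let $\Omega=\{\min_is_i\ge N^{-2}\}$. Lemma 6(a) gives $\pi_N(\Omega^c)\le CN^{-3}$, while $n(T)\le CN^2$. Hence the chain stays in $\Omega$ up to step $n(T)$ with probability tending to one. Write $\|\xi\|=\mathbb E[|\xi|;x\in\Omega]$ and $\eta=\sigma\log N+N^{-1/2}$, so that $\eta\to0$. By Lemmas 6(a) and 9,

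$$\big\||b(x)|^2\big\|\le CN\log N,\qquad\big\||Y-x|^2\big\|\le C\sigma^2N.\tag{21}$$

Expand $F$ first from $x$ to $x+\sigma W$ and then from $x+\sigma W$ to $Y$. This gives

$$F(Y)-F(x)=\sigma\langle\nabla F(x),W\rangle+\frac{\sigma^2}2\langle\nabla F,b\rangle(x)+\mathcal R,\qquad\|\mathcal R\|\le C\eta\sigma^2/N.\tag{22}$$

Indeed, $\mathcal R$ equals $\frac{\sigma^2}2\sum_if''(x_i)W_i^2$ up to an error of order

$$\sigma^3N^{-3}\sum_i|W_i|^3+\sigma^2N^{-2}|b|\,(\sigma|W|+\sigma^2|b|).$$

The sum $\sum_if''(x_i)W_i^2=\Delta F+\sum_if''(x_i)(W_i^2-1)$ has norm $O(N^{-3/2})$, and (21) controls the error. The same expansion applied to $f'$ gives

$$\big\|\langle\nabla F(Y)-\nabla F(x),W\rangle\big\|\le C\eta\sigma/N.\tag{23}$$

The next lemma says that acceptance is almost independent of the noise that drives $F$.

LEMMA 5. *Let $\theta$ be a bounded smooth function with bounded derivative, and let $\zeta=\sqrt N\langle\nabla\tilde F(x),W\rangle$. Then*

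$$\Big\|\mathbb E_W\big[\alpha\theta(\zeta)\langle\nabla F(x),W\rangle\big]-\sqrt N\langle\nabla F,\nabla\tilde F\rangle(x)\,\mathbb E_W[\alpha\theta'(\zeta)]\Big\|\le C_\theta\,\eta\sigma/N.$$

PROOF. Put $W'=\sigma^{-1}(x-Y-\frac{\sigma^2}2b(Y))$, the noise of the reverse move. By (12),

$$\mathbb E[\alpha\,\phi(Y,W')]\le\mathbb E\,\phi(x,W)\tag{24}$$

for $\phi\ge0$ periodic in its first argument. Differentiating (4) gives $2\nabla_yG=b(Y)-b(x)+\sigma\nabla b(Y)W'$. Hence

$$2\langle\nabla F(Y),\nabla_yG\rangle=\big[\langle\nabla F,b\rangle(Y)-\langle\nabla F,b\rangle(x)\big]+\langle\nabla F(x)-\nabla F(Y),b(x)\rangle+\sigma\langle\nabla b(Y)\nabla F(Y),W'\rangle.$$

By (20), the first term is at most $CN^{-3/2}|Y-x|+CN^{-2}(Q(x)+Q(Y))$ in absolute value. The second is at most $CN^{-2}|Y-x|\,|b(x)|$. For the third, $|f'(Y_i)-f'(Y_j)|\le CN^{-2}d(Y_{ij})$, so it is at most

$$C\sigma N^{-2}\sum_{i<j}\frac{|W'_{ij}|}{d(Y_{ij})}.$$

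Inequality (30) in Appendix A gives $\mathbb E\sum_{i<j}d_{ij}^{-1}\le CN\log N$. Using (21) and (24), we obtain

$$\big\|\alpha\,\langle\nabla F(Y),\nabla_yG\rangle\big\|\le C\eta/N.\tag{25}$$

Gaussian integration by parts along the vector field $\nabla F(Y)$ gives

$$\mathbb E_W\big[\alpha\theta\,\langle\nabla F(Y),W\rangle\big]=\mathbb E_W\Big[\sigma\alpha\theta\,\Delta F(Y)+\sigma\theta\,\mathbf 1_{\{G<0\}}\alpha\langle\nabla F(Y),\nabla_yG\rangle+\sqrt N\alpha\theta'\langle\nabla F(Y),\nabla\tilde F(x)\rangle\Big].$$

To justify this, note that $\alpha$ tends to zero when $Y$ approaches a collision. Thus $(\alpha-\epsilon)_+$ is locally Lipschitz, and (25) allows $\epsilon\to0$.

On the right, the first term has norm $O(\sigma N^{-2})$ by (24), and the second is bounded by (25). In the third, replacing $\nabla F(Y)$ by $\nabla F(x)$ costs at most $CN^{-2}|Y-x|$. On the left, the same replacement is controlled by (23). □

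Apply Lemma 5 first with $\theta=1$ and then with truncations of the identity. The truncation error is uniformly small because $\zeta$ is conditionally Gaussian with bounded variance. We get

$$\big\|\mathbb E_W[\alpha\langle\nabla F,W\rangle]\big\|=o(\sigma/N),\qquad\big\|\mathbb E_W[\alpha\langle\nabla F,W\rangle\langle\nabla\tilde F,W\rangle]-a_N\langle\nabla F,\nabla\tilde F\rangle\big\|=o(1/N),\tag{26}$$

where the gradients are evaluated at $x$.

Let $\mathcal M_F(t)$ be the sum over $j<n(t)$ of the variables $\sigma\mathbf 1_\Omega(X_j)I_j\langle\nabla F(X_j),W_j\rangle$, each centered by its conditional mean. There are $O(N/\sigma^2)$ terms. By (26), the sum of the absolute values of the conditional means tends to zero in $L^1$. By (20), (26) and Lemma 4, the predictable covariation of $\mathcal M_F$ and $\mathcal M_{\tilde F}$ converges in probability to $2k^2v(\ell)t\,\mathbf 1_{\{F=\tilde F\}}$. The fourth moments of the increments add up to $O(\sigma^2/N)$. The martingale central limit theorem [7, Theorem 7.1.4] shows that the $\mathcal M_F$ converge to independent Brownian motions with these variances, independent of the initial values.

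Set $\mathcal T(t)=\pi^2\sigma^2N^{-1}\sum_{j<n(t)}I_j$. By Lemma 4 and monotonicity, $\mathcal T(t)\to v(\ell)t$ uniformly on $[0,T]$, in probability. Write $F_t=F(X_{n(t)})$. Summing (22) over the accepted steps and using (20), we find

$$F_t=F_0+\mathcal M_F(t)-\beta k\int_0^tF_{u-}\,d\mathcal T(u)+o_{\mathbb P}(1),\tag{27}$$

uniformly on $[0,T]$. The variable $F_0$ is tight, so Gronwall's lemma makes $\sup_{t\le T}|F_t|$ tight. Then (27) shows that the processes are jointly tight with continuous limit points, and that every limit point solves (10) run at speed $v(\ell)$. The limit points are stationary, and the system (10) has a unique stationary law. This proves (ii).

For (iii), the case $\beta\ge5$ is the maximization carried out in [14]. If $\beta<5$, then $\Psi(t)\ge\Psi(0)>0$. Hence $v(\ell)\le\ell^2e^{-\ell^{\beta+1}\Psi(0)}$, and the maximum is attained. As a function of $\lambda=\ell^{\beta+1}$, $a$ is the Laplace transform of a probability measure. So $h(\lambda)=-\log a$ is concave, with $h(0)=0$. At a maximizer of $\lambda^{2/(\beta+1)}e^{-h(\lambda)}$ we have $2/(\beta+1)=\lambda h'(\lambda)\le h(\lambda)$, which is the claimed bound. □

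**4. Proof of Theorem 2.** We construct a statistic that distinguishes the law of $Y$ from $\pi_N$. It exploits the fact that $r^\beta$ is more strongly log-concave near zero than any mixture of Gaussian densities of variance $\sigma^2$. We may assume that $N$ is large.

Fix $c_*$ with $2(3/4)^{\beta/2}<c_*<2$. Let $\psi$ be a smooth probability density supported near zero, and put

$$\phi(r)=c_*\psi(r-2)-3^{\beta/2}\psi(r-1)-3^{-\beta/2}\psi(r-3).$$

If the support of $\psi$ is small enough, then $\phi$ is supported in $(0,4)$ and $\int\phi(r)r^\beta dr>0$, because $c_*2^\beta>2\cdot3^{\beta/2}$. On the other hand,

$$\int\phi(r)e^{\theta r-\delta r^2}dr\le0\qquad\text{for all }\theta\in\mathbb R\text{ and }0\le\delta\le\log(2/c_*).\tag{28}$$

Indeed, $h(r)=e^{\theta r-\delta r^2}$ satisfies $3^{\beta/2}h(r+1)+3^{-\beta/2}h(r+3)\ge2e^{-\delta}h(r+2)$ by the arithmetic–geometric mean inequality.

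Let $\epsilon=c_1\min(\sigma,1)$. For small constants $c_1,c_2>0$, define

$$\xi_k=\phi\Big(\frac{s_{2k-1}}\epsilon\Big)\,w\Big(\frac{s_{2k-1}+s_{2k}}{4\epsilon}\Big),\qquad\mathcal L=\prod_{k\le N/2}(1+c_2\xi_k).$$

Evaluate $\mathcal L$ first at $Y$. Rank the particles counterclockwise, starting from particle 1. Condition on $U$, on the ranking, and on the positions of the particles of odd rank. This fixes the sums $s_{2k-1}+s_{2k}$. The particles of even rank are then independent, and each has a wrapped Gaussian density restricted to the arc between its neighbors.

In the variable $s_{2k-1}/\epsilon$, this density is a positive combination of the functions in (28), with $\delta=\epsilon^2/(2\sigma^2)\le c_1^2/2$. Whenever the factor $w$ is nonzero, the arc covers the support of $\phi$. So each $\xi_k$ has nonpositive conditional mean, and $\mathbb E\mathcal L(Y)\le1$.

Now evaluate $\mathcal L$ under $\pi_N$, and put $D=N\epsilon^{\beta+1}$. For small $c_1$, Lemma 6(a) and (b) give

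$$\mathbb E\xi_k\ge c\epsilon^{\beta+1}-C\epsilon^{3\beta+2},\qquad\mathbb E\xi_k^2\le C\epsilon^{\beta+1}.$$

Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, we can choose $c_1,c_2$ so that $\mathbb E\log\mathcal L\ge2c_3D$ with $c_3>0$. For $i\in\{2k-1,2k\}$ we have $|s_i\partial_{s_i}\log\mathcal L|\le C\mathbf 1_{\{s_{2k-1}\le4\epsilon\}}$. Hence $\operatorname{Var}\log\mathcal L\le CD$ by Lemma 6(c). The inequalities of Chebyshev and Markov now give

$$\mathbb P(X'=Y)\le\mathbb P\big(\log\mathcal L(X')\le c_3D\big)+\mathbb P\big(\mathcal L(Y)>e^{c_3D}\big)\le\frac CD+e^{-c_3D}\le\frac{C'}D.\qquad\square$$

## APPENDIX A.

This appendix collects the facts about $\pi_N$ that were used above. The gap vector has a cyclically invariant density on the simplex $\{\sum_is_i=N\}$. In particular $\mathbb Es_1=1$. We let $f_N$ be the density of $s_1$, and we use the definition of $A$ in (7) for all $\beta\ge1$.

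LEMMA 6. (a) *We have $f_N(u)\le Cu^\beta$ for all $u$. There are $c_0>0$ and $A_N\to A$ such that $f_N(u)=A_Nu^\beta e^{O(u)}$ for $u\le c_0$, uniformly in large $N$.*

(b) *$\mathbb P(s_1\le u,\,s_2\le u')\le C(uu')^{\beta+1}(u+u')^\beta$.*

(c) *Let $F$ be a smooth function of the gaps with bounded derivatives, and suppose that $dF=\sum_{i<j}F_{ij}\,dx_{ij}$. Then*

$$\operatorname{Var}F\le\beta^{-1}\,\mathbb E\sum_{i<j}d_{ij}^2F_{ij}^2.\tag{29}$$

*In particular $\operatorname{Var}F\le\beta^{-1}\mathbb E\sum_is_i^2(\partial_{s_i}F)^2$.*

PROOF. The $k$-point correlation function $\rho_k(x_1,\dots,x_k)$ is $\prod_{i<j\le k}d_{ij}^\beta$ times a continuous factor. This factor is a constant multiple of the mean of $\prod_{i\le k}\prod_{l>k}d_{il}^\beta$ under the gas of the other $N-k$ particles. By Hölder's inequality and rotation invariance, it is largest when the $k$ points coincide. That largest value is a Morris integral. It has a finite positive limit as $N\to\infty$, which equals $A$ when $k=2$; see [8, Lemma 1] or [9, Chapter 4]. Call it $A_N$ when $k=2$.

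The density of $(s_1,s_2)$ is at most $\rho_3(0,u,u+u')$, which gives (b). Also

$$0\le\rho_2(0,u)-f_N(u)\le\int_0^u\rho_3(0,t,u)\,dt.$$

Hence $h_N(u)=u^{-\beta}f_N(u)$ satisfies $h_N\le A_N=h_N(0+)$.

Both $g(u)$ and $g(u)-\log u$ are concave on $(0,N)$. So the gap density divided by $s_1^\beta$ is log-concave, and by Prékopa's theorem on marginals [3], $h_N$ is log-concave. Now $\mathbb P(s_1\le2)\ge\frac12$, and $\mathbb P(s_1\le c_0)\le\frac14$ for a small $c_0$. Thus $h_N\ge c$ at some point of $[c_0,2]$. Log-concavity gives $h_N(u)\ge A_Ne^{-Cu}$ on $(0,c_0]$, which proves (a).

On the simplex, the Hessian of $-\log\pi_N$ is the quadratic form $\beta\sum_{i<j}(dx_{ij})^2/d_{ij}^2$. The Brascamp–Lieb inequality [3, Theorem 4.1] bounds $\operatorname{Var}F$ by the mean of the squared norm of $dF$ in the dual form. The Cauchy–Schwarz inequality then gives (29). □

Sums over pairs can be reduced to sums over gaps. The shorter arc between two particles has length at most $\frac\pi2d_{ij}$ and consists of some number $k$ of consecutive gaps. Let $\psi\ge0$ be convex and nonincreasing. By Jensen's inequality, $\psi(\frac\pi2d_{ij})$ is at most the average of $\psi(ks)$ over these $k$ gaps $s$. Minkowski's inequality therefore yields, for $p\ge1$,

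$$\Big\|\sum_{j\ne i}\psi\big(\tfrac\pi2d_{ij}\big)\Big\|_p\le2\sum_{k=1}^{N-1}\|\psi(ks_i)\|_p.\tag{30}$$

The norm may be that of $\ell^p$ in the index $i$, or that of $L^p$ in $(x,i)$.

We next define $\mathcal F_S$, for $\beta<5$ and $S>0$. Take disjoint ordered pairs of labels $(i_k,j_k)$, $k\le J$, and a configuration $z$ with $z_{i_k}=z_{j_k}$. Require that the $N-J$ sites of $z$ be at mutual distance at least $S\sigma$, and that each double site be at distance at least $\sqrt\sigma$ from all other sites. The associated *cell* consists of the configurations with

$$x_{i_k}=z_{i_k}-\sigma r_k/2,\qquad x_{j_k}=z_{j_k}+\sigma r_k/2,\qquad0<r_k<S,$$

and $x_l=z_l$ for the other labels. For large $N$ the cells are disjoint. A configuration outside their union has a gap shorter than $S\sigma$ next to a gap shorter than $2\sqrt\sigma$. By Lemma 6(b), this has probability tending to zero. Let $\mathcal F_S$ record the cell containing $x$, and $x$ itself if there is none.

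LEMMA 7. *Let $1\le\beta<5$ and $\lambda=\ell^{\beta+1}$.*

(a) *Fix $R$. As $N\to\infty$ and then $S\to\infty$, the conditional law given $\mathcal F_S$ of the point set $\{s_i/\sigma\}\cap(0,3R)$ converges, in total variation and in probability, to the Poisson law with intensity $\lambda r^\beta dr$.*

(b) *For fixed $S$, on every cell, $\sigma(b_{j_k}-b_{i_k})=2\beta/r_k+O(\sqrt\sigma)$.*

(c) *For fixed $S$, let $\tilde x$ be a conditionally independent copy of $x$ given $\mathcal F_S$. Then $\sigma^{-1}|x-\tilde x|+\sigma|b(x)-b(\tilde x)|$ is tight.*

PROOF. Fix $S$. By Lemma 6(a), $J$ is tight. For a double site, summing over the particles at other sites gives

$$\sum_ld(z_{i_k}-z_l)^{-2}\le C\sum_{n\ge0}(\sqrt\sigma+nS\sigma)^{-2}\le C_S\,\sigma^{-3/2}.\tag{31}$$

Opening a pair symmetrically changes its interaction with the other particles only at second order. By (31), the density of $(r_1,\dots,r_J)$ on a cell is therefore proportional to $\prod_kr_k^\beta\,e^{O(J\sqrt\sigma)}$. So, up to a vanishing error in total variation, the $r_k$ are conditionally i.i.d. with density proportional to $r^\beta$ on $(0,S)$.

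Let $\phi$ be smooth with compact support in $[0,\infty)$. By Lemma 6, the sum $\sum_i\phi(s_i/(S\sigma))$ has mean tending to $\lambda S^{\beta+1}\int\phi(r)r^\beta dr$ and variance at most $C_\phi S^{\beta+1}$. Approximate $\mathbf 1_{[0,1)}$ from both sides by such functions. We find that $J/S^{\beta+1}\to\lambda/(\beta+1)$ in probability, as $N\to\infty$ and then $S\to\infty$. The Poisson approximation to the binomial law gives (a).

Part (b) follows from (31) and the mean value theorem. In the same way,

$$\sigma|b(x)-b(\tilde x)|\le C\sum_k\big(r_k^{-1}+\tilde r_k^{-1}\big)+C_SJ\sqrt\sigma.$$

Together with $|x-\tilde x|\le\sigma S\sqrt J$, this gives (c). □

LEMMA 8. *If $\beta\ge5$, then $\mathbb E\mathcal V\asymp\bar\sigma_N^{-6}$, and $\sigma^6\mathcal V\to\ell^6$ in probability.*

PROOF. Put $\psi(t)=(t+\varepsilon_N)^{-3}$, $\psi_{ij}=\psi(\frac\pi2d_{ij})$ and $\psi_i=\sum_{j\ne i}\psi_{ij}$. Then $|\tau_{ij}|+d_{ij}|(w_Rg''')'(x_{ij})|\le C\psi_{ij}$. Hence $\mathcal V\le C\sum_i\psi_i^2$, and (29) gives $\operatorname{Var}\mathcal V\le C\,\mathbb E\sum_i\psi_i^4$.

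By Lemma 6(a), for $k\le N$ the mean $\mathbb E\psi(ks_1)^2$ is at most $Ck^{-6}$ if $\beta>5$, and at most $Ck^{-6}\log N$ if $\beta=5$. In both cases $\mathbb P(s_1\le u)\le Cu^6$, so that $\mathbb E\psi(ks_1)^4\le Ck^{-6}\varepsilon_N^{-6}$. Now (30) yields

$$\mathbb E\mathcal V\le C\bar\sigma_N^{-6},\qquad\operatorname{Var}\mathcal V\le CN\varepsilon_N^{-6}=o(\bar\sigma_N^{-12}).$$

Keeping only neighboring pairs in the last sum of (18) gives $\mathbb E\mathcal V\ge cN\int_{4\varepsilon_N}^{c_0}u^{\beta-6}du\ge c\bar\sigma_N^{-6}$. Since $\sigma^6\mathbb E\mathcal V=\ell^6$, Chebyshev's inequality completes the proof. □

## APPENDIX B.

Here we prove the expansion (19). Put

$$u_{ij}=\frac\sigma{d_{ij}},\qquad\mu_i=\Big(\sum_{j\ne i}u_{ij}^2\Big)^{1/2}+\sigma|b_i|,\qquad\Lambda_p=\sum_i\Big(\frac\sigma{s_i}\Big)^p.$$

The long range forces are controlled by a deterministic inequality.

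LEMMA 9. *For $p\ge2$ and every configuration of distinct points, $\sum_i\mu_i^p\le C_p\Lambda_p$.*

PROOF. Let $\lambda_i^2=\sum_{j\ne i}d_{ij}^{-2}$. Inequality (30) in $\ell^{p/2}$, with $\psi(t)=t^{-2}$, gives $\sum_i\lambda_i^p\le C\sum_is_i^{-p}$. It remains to show that $\sum_i|b_i|^p\le C\sum_i\lambda_i^p$.

Let $\mathcal I_i$ be the arc centered at $x_i$ of length $1/(4\lambda_i)$. This length is at most $d_{ij}/4$ for every $j$, so the arcs are disjoint. Put $\varrho=\sum_j|\mathcal I_j|^{-1}\mathbf 1_{\mathcal I_j}$, and let $\tilde\varrho$ be the principal value convolution of $g'$ with $\varrho$. Let $\bar\varrho_i$ be the average of $\tilde\varrho$ over $\mathcal I_i$. The arc $\mathcal I_i$ itself contributes nothing to $\bar\varrho_i$, because $g'$ is odd. Therefore

$$|b_i/\beta-\bar\varrho_i|\le C\sum_{j\ne i}(|\mathcal I_i|+|\mathcal I_j|)d_{ij}^{-2}\le C\lambda_i+C\int_{d(t-x_i)\ge3/(4\lambda_i)}\frac{dt}{d(t-x_i)^2}\le C\lambda_i.$$

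By the theorem of M. Riesz [20, Chapter VII], the map $\varrho\mapsto\tilde\varrho$ is bounded on $L^{p+1}$. By scaling, its norm does not depend on $N$. Using also the inequalities of Jensen and Hölder,

$$\sum_i|\bar\varrho_i|^p\le\int|\tilde\varrho|^p\varrho\le C\int\varrho^{p+1}=C\sum_i(4\lambda_i)^p.\qquad\square$$

From now on take $p=6$ if $\beta\ge5$, and fix $p\in(\max(5,\beta+1),6)$ if $\beta<5$. Then $\Lambda_p$ is tight. Indeed, Lemma 6(a) gives $\mathbb P(\min_is_i<\epsilon\sigma)\le C\epsilon^{\beta+1}$, and the sum of the terms of $\Lambda_p$ with $s_i\ge\epsilon\sigma$ has bounded mean.

On $\{\Lambda_p\le K\}$, Lemma 9 gives $\max_i\mu_i\le C_K$ and the following rule. If $0\le\delta\le1$, $k\ge2+\delta$, $l\geq0$ and $k+l\ge p+\delta$, then

$$\sum_{i\ne j:\ u_{ij}\le1/R}u_{ij}^k(\mu_i+\mu_j)^l\le CR^{-\delta}\sum_i\mu_i^{k+l-\delta}\le C_KR^{-\delta}.\tag{32}$$

To see this, use $u_{ij}^k\le R^{-\delta}u_{ij}^{k-\delta}$ and $\sum_ju_{ij}^{k-\delta}\le\mu_i^{k-\delta}$. When $\delta=0$ the restriction on $u_{ij}$ is not needed. We call $k+l$ the *degree* of the sum.

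LEMMA 10. *There are functions $M_R$ for which (19) holds with the following properties.*

(a) *$\mathcal E_R\to0$ in probability as $R\to\infty$, uniformly in large $N$.*

(b) *If $\beta<5$, the same is true of $T_3$ and $M_R(x)$.*

(c) *If $\beta\ge5$ and $R=\varepsilon_N/\sigma$, then $M_R(x)$ is tight and $M_R(Y)-M_R(x)\to0$ in probability. The conditional law of $T_3$ given $x$ converges in probability to $\mathcal N(0,\ell^6)$.*

PROOF. By tightness we may work on $\{\Lambda_p\le K\}$. Write $Y_{ij}=x_{ij}+\sigma z_{ij}$, where $z_{ij}=W_{ij}+\sigma b_{ij}/2$. All conditional moments of $z_{ij}$ are bounded in terms of $K$. By Markov's inequality with seventh moments and (32), outside an event of conditional probability $C_K/R$ we have $u_{ij}|z_{ij}|\le\frac12$ for every pair with $w_R(x_{ij})>0$. For these pairs, Taylor's formula applied to (15) gives

$$\gamma(x_{ij},Y_{ij})=\sum_{k=3}^6\sigma^kg^{(k)}(x_{ij})P_k(z_{ij})+O\big(u_{ij}^7(1+|z_{ij}|^7)\big),\tag{33}$$

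where

$$P_k(z)=\frac{\beta(2-k)}{2\,k!}z^k+\frac{\beta^2}{4(k-2)!}z^{k-2}.$$

By (32), the sum of the remainders has conditional mean at most $C_K/R$. Expand each $P_k(z_{ij})$ around $W_{ij}$, and collect the terms of equal degree:

$$T_n=\sum_{i<j}w_R(x_{ij})\sum_{\substack{k+l=n\\3\le k\le6}}\sigma^kg^{(k)}(x_{ij})\frac{(\sigma b_{ij}/2)^l}{l!}P_k^{(l)}(W_{ij}).$$

For $n=3$ this is (17). We define $M_R=\mathbb E_WT_6$. By (32), $\mathbb E_W|T_n|\le C_K/R$ for $n\ge7$, and $|M_R|\le C_KR^{p-6}$.

Terms with disjoint index pairs are conditionally independent. Hence, for a polynomial $P$ and coefficients $c_{ij}$ depending on $x$,

$$\operatorname{Var}_W\sum_{i<j}c_{ij}P(W_{ij})\le C\sum_i\Big(\sum_{j\ne i}|c_{ij}|\Big)^2.$$

In $T_n$ we have $|c_{ij}|\le Cu_{ij}^k(\mu_i+\mu_j)^l$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_j|c_{ij}|\Big)^2\le C\mu_i^2\sum_{j:\,u_{ij}\le1/R}u_{ij}^{2k-2}(\mu_i+\mu_j)^{2l}.$$

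This leads to a sum of degree $2n$. Thus $\operatorname{Var}_WT_n\le C_K/R$ for $n=4,5,6$, and $\operatorname{Var}_WT_3\le C_KR^{p-6}$. Since $P_k$ has the parity of $k$, we have $\mathbb E_WT_3=\mathbb E_WT_5=0$. This proves (b). For (a), it only remains to treat $\mathbb E_WT_4$.

Since $W_{ij}$ has variance $2$, we find $\mathbb EP_4(W_{ij})=\mathbb EP_3'(W_{ij})=\kappa$. Let $L=\frac12(\Delta+\langle b,\nabla\rangle)$. Let $\Theta=\sigma^4\sum_{i<j}\varphi(x_{ij})$, where $\varphi$ is an even periodic primitive of $w_Rg'''$. Then

$$\mathbb E_WT_4=\kappa\sigma^4\sum_{i<j}w_R(x_{ij})\Big(g^{(4)}(x_{ij})+\tfrac12b_{ij}g'''(x_{ij})\Big)=\kappa L\Theta-\kappa\sigma^4\sum_{i<j}(w_R'g''')(x_{ij}).$$

The last sum is included in $\Gamma_R$, so we must show that $L\Theta$ is small. Direct differentiation gives

$$|\partial_i\Theta|\le C\sigma\sum_jw_R(x_{ij})u_{ij}^3\le\frac{C\sigma\mu_i^2}R,\qquad\sigma|\partial_i\Lambda_p|\le C\mu_i^{p+1},\qquad\sigma|\partial_iL\Theta|\le C\sum_ju_{ij}^2(\mu_i+\mu_j)^3.$$

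For the last bound, use $\nabla L\Theta=\frac12(\nabla\Delta\Theta+\nabla^2\Theta\,b+\nabla b\,\nabla\Theta)$ together with $|\partial_i\Theta|\le C\sigma\mu_i^3$.

Let $\chi=1-w(\Lambda_p/K)$. This function vanishes near collisions and equals one on $\{\Lambda_p\le K\}$. Integration by parts under $\pi_N$, and (32) on $\{\Lambda_p\le2K\}$, give

$$\mathbb E\big[\chi\,L\Theta\tanh(L\Theta)\big]=-\tfrac12\mathbb E\big\langle\nabla\Theta,\nabla(\chi\tanh L\Theta)\big\rangle\le C_K/R.$$

Hence $L\Theta\to0$ in probability as $R\to\infty$, uniformly in $N$. This proves (a).

Finally, let $\beta\ge5$. The bound $|M_R|\le C_K$ gives tightness. With probability tending to one, $d_{ij}\ge4\varepsilon_N$ and $u_{ij}|z_{ij}|\le\frac12$ for all pairs, so that $w_R=1$ at both $x$ and $Y$. On this event, when $x$ is replaced by $Y$, the factor $\sigma^kg^{(k)}(x_{ij})$ changes by at most $Cu_{ij}^{k+1}|z_{ij}|$, and $\sigma b_i$ changes by at most $C\sum_ju_{ij}^2|z_{ij}|$. In every conditional $L^q$ norm with $q<\infty$, these bounds are $O(u_{ij}^{k+1})$ and $O(\mu_i^2)$. By Hölder's inequality, the conditional mean of $|M_R(Y)-M_R(x)|$ on the event is therefore bounded by sums of degree at least seven. By (32) it is at most $C_K/R$.

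For the normal limit we use Chatterjee's inequality [6, Theorem 2.2]. It bounds the total variation distance between $T_3$ and the centered normal law of the same variance by

$$\frac{2\sqrt5\,\big(\mathbb E_W|\nabla_WT_3|^4\big)^{1/4}\big(\mathbb E_W\|\nabla_W^2T_3\|_{\mathrm{op}}^4\big)^{1/4}}{\operatorname{Var}_WT_3}.$$

Minkowski's inequality gives $\mathbb E_W|\nabla_WT_3|^4\le C(\sum_i\mu_i^6)^2\le C_K$. Bounding the operator norm by the largest absolute row sum gives

$$\mathbb E_W\|\nabla_W^2T_3\|_{\mathrm{op}}^4\le C\sum_i\Big(\sum_jw_R(x_{ij})u_{ij}^3\Big)^4\le C_KR^{-4}.$$

The denominator tends to $\ell^6$ in probability by Lemma 8. This proves (c). □
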